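# Twin Regressions, Schrödinger Bridge Problems and Vanishing Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative proportional fitting (IPF) and the iterated diffusion bridge mixture (IDBM) procedure both slow down as the noise level σ of the reference process vanishes. Peluchetti (2023) asked for an iterative solver of the dynamic Schrödinger bridge problem that does not. We give one, the iterated twin regression (ITR) procedure. Each iteration draws two endpoints from the current model for every data point, and minimizes a quadratic loss over a class of convex potentials with condition number κ. The excess Kullback-Leibler divergence over the best potential of the class contracts by the factor $1-1/(9κ^2)$. This holds from every starting potential, for every σ and in every dimension, and learning errors do not accumulate. The exact bridge belongs to such a class, with κ free of σ and of the dimension, in two settings: smooth strongly log-concave marginals, and a Gaussian paired with any Gaussian-smoothed finite dataset. When one marginal is Gaussian, every iterate also yields a diffusion with exactly the prescribed marginals. The proof rests on a dimension-free comparison between relative entropy and the variance of the log-likelihood ratio.

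## 1. Introduction

A transport turns samples of one probability measure $Γ$ into samples of another one, $ϒ$. The Schrödinger bridge is the transport whose path law is closest, in Kullback-Leibler (KL) divergence, to a Brownian motion of scale σ. Its endpoints solve an entropic optimal transport problem, and they approach an optimal transport plan as $σ→0$. Small values of σ are therefore of particular interest.

Sampling-based solvers work in rounds, alternating between simulating the current model and fitting a regression to the simulated data. Diffusion IPF (De Bortoli et al., 2021; Vargas et al., 2021) and the IDBM procedure (Peluchetti, 2023; Shi et al., 2023) are both of this kind. Peluchetti (2023, Section 7) observes that neither withstands vanishing noise when $d>1$, and leaves the design of a procedure that does as an open problem. The same work singles out two further desirable properties. Every iteration should provide a valid transport. Also, a regression should only need to be accurate on the distribution it was trained on, so that there is no *simulation-inference mismatch*.

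The linear rates published since then depend on the noise. The sharp contraction factors for IPF have the form $1-Θ(σ^2)$ (Chizat et al., 2024; Chiarini et al., 2024). For IDBM, Gentiloni Silveri et al. (2025) prove a linear rate when σ is large enough.

### 1.1 Contributions

We introduce a procedure whose contraction factor involves neither σ nor the dimension (Theorem 2). It accesses $Γ$ and $ϒ$ only through samples. When $ϒ$ is Gaussian, each iterate can be turned into a valid transport, with an error bound that is again uniform in σ (Theorem 3).

The difficulty is that a fast procedure must take long steps. Its conditional laws have width of order σ and must move by distances of order one, so successive iterates are almost mutually singular. Theorem 1 shows that the divergence between them is nonetheless determined, up to a factor of order κ, by a variance computed under the current iterate alone.

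Convergence to the exact bridge requires its potential to be well conditioned. This is known for smooth strongly log-concave marginals. We prove it for the smoothed empirical distributions used in generative modeling, uniformly in σ and in the dimension (Theorem 5). This settles the open problem in both the Gaussian and the generative settings of Peluchetti (2023).

### 1.2 Structure of the Paper

Section 2 introduces potentials and exhibits the slowdown of IPF and IDBM. Section 3 presents the procedure and its convergence properties. Section 4 discusses related work, Section 5 contains the applications, and Section 6 concludes. Proofs are in Appendix A.

### 1.3 Notation and Preliminaries

The measures $Γ,ϒ$ on $ℝ^d$ have finite second moments, and $ϒ$ has a density $υ$ of finite entropy. The reference law $R$ is that of $dX_t=σ\,dW_t$ on $[0,1]$, with $X_0∼Γ$. The Schrödinger bridge $S^*$ minimizes $D_{KL}(\cdot\,‖R)$ over the set $𝒫_𝒞(Γ,ϒ)$ of path laws with initial law $Γ$ and terminal law $ϒ$. We write $S$ for its endpoint law, $𝒲_2$ for the quadratic Wasserstein distance, and $γ=𝒩_d(0,I)$.

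For $α>0$ and $κ≥1$, let
$$𝒦(α,κ)=\{φ∈C^2(ℝ^d):\ αI⪯∇^2φ⪯καI\}.$$

We use the following classical facts about a probability density $P=e^{-U}$ with $U∈C^2$ (Bakry et al., 2014). If $∇^2U⪰aI$ with $a>0$, then the Poincaré, logarithmic Sobolev and Talagrand inequalities hold:
$$\mathrm{Var}_P f≤\tfrac1a 𝔼_P‖∇f‖^2,\qquad D_{KL}(Q‖P)≤\tfrac1{2a}𝔼_Q\big‖∇\log\tfrac{dQ}{dP}\big‖^2,\qquad 𝒲_2^2(Q,P)≤\tfrac2a D_{KL}(Q‖P).$$
In particular $\mathrm{Cov}(P)⪯I/a$. If $∇^2U⪯bI$, the Cramér-Rao inequality gives $\mathrm{Cov}(P)⪰I/b$.

## 2. Schrödinger Bridge Problems at Small Noise

### 2.1 Potentials

There are $u∈L^1(ϒ)$ and $v∈L^1(Γ)$ such that (Nutz, 2022, Section 4)
$$S(dx_0,dx_1)=e^{(⟨x_0,x_1⟩-u(x_1)-v(x_0))/σ^2}\,Γ(dx_0)ϒ(dx_1).\tag{1}$$
Thus $\log(dS^*/dR)$ is the sum of an integrable function of $X_0$ and one of $X_1$. It follows that
$$D_{KL}(P‖R)=D_{KL}(P‖S^*)+D_{KL}(S^*‖R),\qquad P∈𝒫_𝒞(Γ,ϒ).\tag{2}$$
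The quantity $σ^2D_{KL}(P‖S^*)$ is therefore the excess control cost of $P$. We measure errors on this scale, which remains meaningful as $σ→0$.

For a strongly convex potential $φ$, define
$$Q^φ(dx_0,dx_1)=Γ(dx_0)\,e^{(⟨x_0,x_1⟩-φ(x_1)-φ^σ(x_0))/σ^2}dx_1,$$
where $φ^σ(x_0)$ normalizes the conditional law of $X_1$. Mixing Brownian bridges over $Q^φ$ gives the Schrödinger bridge from $Γ$ to the second marginal of $Q^φ$. By (1), the same formula gives $S=Q^{φ^*}$ for
$$φ^*=u-σ^2\log υ.$$
The error of a potential is
$$ℰ(φ)=σ^2D_{KL}(S‖Q^φ)=𝔼_ϒ[φ]+𝔼_Γ[φ^σ]+\text{constant}.\tag{3}$$
It is finite on $𝒦(α,κ)$, because $φ$ and $φ^σ$ grow at most quadratically. Applying Talagrand's inequality conditionally on $X_0$ yields
$$𝒲_2^2(Q^φ,S)≤2ℰ(φ)/α,\qquad φ∈𝒦(α,κ).\tag{4}$$

### 2.2 The IPF and IDBM Procedures

Given a coupling $C$, let $Π$ be the mixture of Brownian bridges with endpoint law $C$. The diffusion bridge mixture (DBM) transport based on $C$ is a solution to
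$$dX_t=\frac{𝔼_Π[X_1|X_t]-X_t}{1-t}\,dt+σ\,dW_t\tag{5}$$
with the same time marginals as $Π$. Such a solution exists by Brunick and Shreve (2013, Corollary 3.7). The IDBM procedure replaces $C$ by the endpoint law of (5) and repeats.

Both procedures are already slow for $Γ=ϒ=γ$ and $d=2$. Here $S$ has correlation $r=\sqrt{1+σ^4/4}-σ^2/2$, and an IPF step multiplies the size of an error in the mean by $r$.

For IDBM, identify $ℝ^2$ with $ℂ$, and take a Gaussian coupling with $𝔼[X_1|X_0]=zX_0$. Then (5) is linear, and integrating it gives the update
$$z↦\exp\Big\{\big(i\,\mathrm{Im}\,z-\tfrac{σ^2}2\big)\int_0^1\frac{dt}{1+t(1-t)(2\,\mathrm{Re}\,z-2+σ^2)}\Big\}.$$
Its derivative at the fixed point $r$, in the imaginary direction, is $-2r\log(r)/σ^2$.

Both factors equal $1-σ^2/2+O(σ^4)$. Halving a small error of either type takes on the order of $σ^{-2}$ iterations.

## 3. Iterated Twin Regression

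### 3.1 Relative Entropy and Variance

**Theorem 1 (Entropy-variance comparison).** *Let $P=e^{-U}$ and $P'=e^{-U'}$ be probability densities on $ℝ^d$, with $U,U'∈𝒦(a,κ)$ for some $a>0$. Let $h=U'-U$. Then*
$$\frac1{4κ}\mathrm{Var}_P(h)\ ≤\ D_{KL}(P‖P')\ ≤\ \frac{9κ}4\mathrm{Var}_P(h),\tag{6}$$
*and*
$$D_{KL}(P‖P')≤4κ\,D_{KL}(P'‖P).\tag{7}$$

The two measures may be arbitrarily far apart. The order in κ is optimal on both sides of (6). Indeed, for $P=𝒩_1(0,1)$ and $P'=𝒩_1(m,1/κ)$, the ratio of variance to divergence tends to $2κ$ as $m→∞$. It tends to $2/κ$ when the two measures are exchanged.

### 3.2 The Procedure

Fix a nonempty convex set $𝒦⊆𝒦(α,κ)$. Given $φ∈𝒦$, draw $X_0∼Γ$, and then two conditionally independent *twins* $X_1,X_1'∼Q^φ(\cdot\,|X_0)$. Draw also $Z∼ϒ$. For $ψ∈𝒦$, put $h=ψ-φ$ and
$$𝕃(ψ,φ)=𝔼\Big[h(Z)-h(X_1)+\frac{9κ}{8σ^2}\big(h(X_1)-h(X_1')\big)^2\Big].\tag{8}$$

> **Algorithm 1 (ITR)**
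>
> **Input:** $Γ,\ ϒ,\ 𝒦,\ φ^{(0)}∈𝒦,\ n$, tolerance $ζ≥0$
>
> **for** $i=1,…,n$: choose $φ^{(i)}∈𝒦$ with $𝕃(φ^{(i)},φ^{(i-1)})≤\inf_{ψ∈𝒦}𝕃(ψ,φ^{(i-1)})+ζ$
>
> **Output:** $\{φ^{(i)}\}_{i=1}^n$

**Theorem 2 (ITR convergence).** *For every $σ>0$, every $d$ and every $\bar ψ∈𝒦$, the iterates of Algorithm 1 satisfy*
$$ℰ(φ^{(n)})-ℰ(\barψ)≤\Big(1-\frac1{9κ^2}\Big)^n\big(ℰ(φ^{(0)})-ℰ(\barψ)\big)+9κ^2ζ.$$
*In particular, if $φ^*∈𝒦$ and $ζ=0$, then*
$$D_{KL}(S‖Q^{φ^{(n)}})≤\Big(1-\frac1{9κ^2}\Big)^nD_{KL}(S‖Q^{φ^{(0)}}).$$

The following comments show that the dependence on σ has not been moved into the individual iterations.

(i) The proof gives $ℰ(ψ)≤ℰ(φ)+𝕃(ψ,φ)$ for all $ψ∈𝒦$. A negative loss under the current sampling distribution thus certifies progress, however far $Q^ψ$ is from $Q^φ$. There is no simulation-inference mismatch, and learning errors are amplified by at most $9κ^2$.

(ii) Drawing the twins needs no learning. It amounts to sampling a log-concave density whose condition number is at most κ for every σ.

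(iii) The loss does not blow up as $σ→0$. By the Poincaré inequality, $σ^{-2}𝔼(h(X_1)-h(X_1'))^2≤\frac2α𝔼‖∇h(X_1)‖^2$.

(iv) Suppose that $𝒦$ is the convex hull of finitely many fixed functions, and that $Γ,ϒ$ have fourth moments. The empirical version of (8) is then a convex quadratic program. Applying the Poincaré inequality to a centered $f$ and to $f^2$ gives $𝔼f^4≤18(σ^2/α)^2𝔼‖∇f‖^4$ under each conditional law. The sampled coefficients therefore have variances bounded uniformly over $σ≤1$ and $φ∈𝒦$. With $m$ samples the expected excess loss is $O(m^{-1/2})$, with a constant free of σ.

### 3.3 Valid Transports

Let $ϒ=γ$. The second marginal $ρ$ of $Q^φ$ is in general only close to $γ$. We correct it with the rectified flow (Liu et al., 2022) from $ρ$ to $γ$ based on the independent coupling, which is the noiseless DBM transport.

Draw $(X_0,X_1)∼Q^φ$, and let $\hat X_1$ be the endpoint of this flow started at $X_1$. Appendix A gives the precise construction. The law $C^φ$ of $(X_0,\hat X_1)$ is a coupling of $Γ$ and $ϒ$. Let $M^φ∈𝒫_𝒞(Γ,ϒ)$ be the DBM transport (5) based on $C^φ$. Obtaining $M^φ$ takes two ordinary, unconstrained regressions.

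**Theorem 3 (Valid transports).** *Let $ϒ=γ$ and $φ∈𝒦(α,κ)$. Let $w>0$ satisfy $w^2≥2ℰ(φ)/α$, and set $ℓ=3+\log(2+d/w^2)$. Then:*

*(i) $𝒲_2(C^φ,S)≤(1+ℓ)\,w$;*

*(ii) if also $φ^*∈𝒦(α,κ)$, then $σ^2D_{KL}(M^φ‖S^*)≤σ^2D_{KL}(C^φ‖S)≤\frac32κα\,w^2ℓ^2$.*

## 4. Additional Related Literature

Algorithm 1 is a damped Newton method for the semi-dual objective (3), constrained to $𝒦$. The passage from a two-sided quadratic bound to a global linear rate follows Karimireddy et al. (2018). What is new is that such a bound holds for (3) uniformly in σ and $d$. Newton methods for discrete entropic transport and for semi-discrete transport appear in Brauer et al. (2017) and Kitagawa et al. (2019).

The closest earlier work that we know of is Vacher and Vialard (2023). It analyzes a variable-metric descent over strongly convex potentials for the *unregularized* semi-dual; see also Jacobs and Léger (2020) and Hütter and Rigollet (2021). At $σ=0$, the required quadratic bounds follow pointwise from convex duality. At $σ>0$ the Legendre transform becomes a log-partition function, and Theorem 1 takes their place. Classical comparisons between divergence and variance assume control of the density ratio (Wong and Shen, 1995), and such control degenerates as $σ→0$.

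Mokrov et al. (2024) minimize (3) by stochastic gradient descent, simulating afresh at every gradient step. Gushchin et al. (2024) recover $S^*$ with a single projection onto exact Schrödinger bridge drifts, which they evaluate in closed form for Gaussian mixture potentials. The loss (8) only requires evaluating $ψ$ on a fixed set of samples.

The proof of Theorem 1 uses stochastic localization (Eldan, 2013), which is a reparametrized DBM transport started from a point. It also uses the entropy formula of Föllmer (1985) and the entropy conservation argument of Chen and Eldan (2022). The flow estimate behind Theorem 3 adapts Otto and Villani (2000). For Gaussian mixtures, Mikulincer and Shenfeld (2023) bound the Lipschitz constant of the heat flow map, whereas Theorem 5 concerns the entropic optimal map.

## 5. Applications

### 5.1 Log-Concave Transports

The next statement is the entropic Caffarelli theorem of Chewi and Pooladian (2023), written for $φ^*$. Put $f(c,c')=σ^2c/2+\sqrt{σ^4c^2/4+c/c'}$.

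**Proposition 4 (Chewi and Pooladian).** *Let $Γ=e^{-U_0}$ and $ϒ=e^{-U_1}$ with $U_0,U_1∈C^2$, and let $a_0,b_0,a_1,b_1>0$.*

*(i) If $∇^2U_1⪰a_1I$ and $∇^2U_0⪯b_0I$, then $∇^2φ^*⪰f(a_1,b_0)I$.*

*(ii) If $∇^2U_1⪯b_1I$ and $∇^2U_0⪰a_0I$, then $∇^2φ^*⪯f(b_1,a_0)I$.*

When all four bounds hold, set $κ_j=b_j/a_j$. Then $φ^*∈𝒦(f(a_1,b_0),κ)$ with $κ^2=κ_1\max(κ_0,κ_1)$, and Algorithm 1 on this class converges to $S$ with contraction factor
$$1-\frac1{9κ_1\max(κ_0,κ_1)}\qquad\text{for all }σ\text{ and }d.$$
This covers every pair of nondegenerate Gaussians, including the example of Section 2.2.

### 5.2 Mixture Transports

From here on, $ϒ=γ$, $η>0$, and
$$α=σ^2/2+\sqrt{σ^4/4+η^2},\qquad φ^{(0)}(x)=α‖x‖^2/2,\qquad m_2=𝔼_Γ‖X_0‖^2.$$

**Theorem 5 (Conditioning for smoothed datasets).** *Let $Γ=\frac1N\sum_{j=1}^N𝒩_d(z_j,η^2I)$, where $z_1,…,z_N$ lie in a ball of radius $Δ$. For every $σ>0$ and every $d$,*
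$$φ^*∈𝒦(α,κ),\qquad κ=7N^2e^{2Δ^2/η^2}.$$

**Corollary 6 (Robustness to vanishing regularization).** *Let $Γ$ and $κ$ be as in Theorem 5. Alternatively, let $Γ=e^{-U_0}$ with $(κη)^{-2}I⪯∇^2U_0⪯η^{-2}I$. Run Algorithm 1 on $𝒦(α,κ)$ with $ζ=0$, and put $t=n/(9κ^2)$. Then every $M^{φ^{(n)}}$ is a valid transport, and*
$$\sup_{0<σ^2≤η}\ σ^2D_{KL}\big(M^{φ^{(n)}}\,‖\,S^*\big)\ ≤\ \frac{3κ\,m_2}{η}\,(5+t)^2e^{-t}.$$

The number of iterations needed for excess cost δ is thus logarithmic in $1/δ$ and independent of σ. Reaching unnormalized KL divergence δ takes a number of iterations logarithmic in $1/(σδ)$.

### 5.3 Generative Modeling with General Data

The constant of Theorem 5 is large for well-separated data. Theorem 2 does not require $φ^*∈𝒦$, so a smaller class can be used instead. This gives a slower rate with polynomial constants, still uniform in small σ.

**Proposition 7.** *Let $Γ=Γ_0*𝒩_d(0,η^2I)$, where $Γ_0$ is any law with a finite second moment. For $n≥200$, let $κ=\sqrt{n/(9\log n)}$, and run Algorithm 1 on $𝒦(α/2,κ)$ with $ζ=0$. Then*
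$$ℰ(φ^{(n)})≤\frac{4(m_2+σ^4d)}{η}\sqrt{\frac{\log n}{n}}.$$

By Theorem 3(i), the valid couplings $C^{φ^{(n)}}$ converge to $S$ in $𝒲_2$, uniformly over $σ∈(0,1]$.

## 6. Discussion

The $σ^{-2}$ slowdown of IPF and IDBM is not intrinsic to the Schrödinger bridge problem. When the potential is well conditioned, the number of rounds of simulation and regression can be made independent of the noise. With a Gaussian marginal, valid transports remain available at every round.

The results have four limitations.

- They count rounds. The cost of representing and fitting a potential is not bounded here.
- The regression (8) is shape constrained, unlike those of IDBM.
- The marginal correction is analyzed only for Gaussian $ϒ$.
- Linear convergence to $S^*$ itself needs Hessian bounds on $φ^*$. Whether a noise-independent linear rate is attainable for unsmoothed, singular data remains open.

We have not evaluated the procedure numerically.

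## Appendix A. Proofs

### Proof of Theorem 1

By rescaling space, we may take $a=1$. For $t≥0$ and $θ∈ℝ^d$, let
$$P_{t,θ}(dx)=Z(t,θ)^{-1}e^{⟨θ,x⟩-t‖x‖^2/2}P(dx),$$
and let $m(t,θ)=∇\log Z(t,θ)$ be its mean. Define $P'_{t,θ}$, $Z'$ and $m'$ in the same way, and put $δ=m-m'$.

Both tilted potentials have Hessians between $(1+t)I$ and $(κ+t)I$. The covariance matrices $∇m$ and $∇m'$ therefore lie between $I/(κ+t)$ and $I/(1+t)$. Hence
$$‖∇m‖_{op}≤\frac1{1+t},\qquad ‖∇δ‖_{op}≤\frac{κ-1}{(1+t)(κ+t)}.\tag{9}$$

Set
$$H(t,θ)=𝔼_{P_{t,θ}}[h],\qquad Λ=\log(Z/Z'),\qquad K(t,θ)=D_{KL}(P_{t,θ}‖P'_{t,θ}).$$
These functions are smooth, and $K=H-Λ$. Thus
$$∇H=δ+∇K.\tag{10}$$

*Step 1: two integral representations.* Let $θ_t=tX+B_t$, where $X∼P$ and $B$ is an independent Brownian motion. Given the path of θ up to time $t$, the law of $X$ is $P_{t,θ_t}$. In its own filtration, θ solves
$$dθ_t=m(t,θ_t)\,dt+dW_t.\tag{11}$$
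Since $θ_t/t→X$, the martingale $H(t,θ_t)$ converges to $h(X)$ in $L^2$. By Itô's isometry,
$$\mathrm{Var}_P(h)=\int_0^∞𝔼‖∇H(t,θ_t)‖^2dt.\tag{12}$$

Both $Z$ and $Z'$ solve the backward heat equation, so Itô's formula gives
$$dΛ(t,θ_t)=⟨δ,dW_t⟩+\tfrac12‖δ‖^2dt.$$
The stochastic integral is a martingale, because δ grows at most linearly.

Now start (11) from θ at time $t$, which corresponds to $X∼P_{t,θ}$. For $T>t$,
$$K(t,θ)=𝔼K(T,θ_T)+\tfrac12𝔼\int_t^T‖δ(s,θ_s)‖^2ds.$$
The logarithmic Sobolev inequality bounds the first term by $𝔼_{P_{t,θ}}‖∇h‖^2/(2(1+T))$, which vanishes as $T→∞$. Therefore
$$2K(t,θ)=𝔼\Big[\int_t^∞‖δ(s,θ_s)‖^2ds\ \Big|\ θ_t=θ\Big].\tag{13}$$

*Step 2: a gradient bound for $K$.* Solve (11) from θ and from $\tildeθ$ at time $t$, with the same Brownian motion. By (9) and Grönwall's lemma,
$$‖θ_s-\tildeθ_s‖≤\frac{1+s}{1+t}‖θ-\tildeθ‖.$$
By (13), $\sqrt{2K(t,θ)}$ is the $L^2(ℙ⊗ds)$ norm of $δ(s,θ_s)$. The triangle inequality and (9) show that it is Lipschitz in θ. The square of its Lipschitz constant is at most
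$$c_t=\int_t^∞\frac{(κ-1)^2\,ds}{(1+t)^2(κ+s)^2}=\frac{(κ-1)^2}{(1+t)^2(κ+t)}.$$
Hence $‖∇K‖^2≤2c_tK$. This also holds where $K=0$, since such points are minima.

Write $k(t)=𝔼K(t,θ_t)$ for the process started from $0$ at time $0$. Then $k(0)=D_{KL}(P‖P')$, and $k$ is non-increasing by (13). Consequently,
$$\int_0^∞𝔼‖∇K(t,θ_t)‖^2dt≤2k(0)\,ω(κ)^2,\qquad ω(κ)^2:=\int_0^∞c_t\,dt=κ-1-\logκ.$$
Combining this with (10), (12) and (13), we obtain
$$\Big|\sqrt{\mathrm{Var}_P(h)}-\sqrt{2k(0)}\Big|≤ω(κ)\sqrt{2k(0)}.\tag{14}$$
In particular $\mathrm{Var}_P(h)≤4(1+ω(κ)^2)k(0)≤4κ\,k(0)$. This is the left inequality in (6).

*Step 3: the right inequality.* Talagrand's inequality for $P'_{t,θ}$ gives $‖δ‖^2≤2K/(1+t)$. Hence
$$k'(t)=-\tfrac12𝔼‖δ(t,θ_t)‖^2≥-\frac{k(t)}{1+t},$$
and so $k(0)≤(1+t)k(t)$.

Take $t=2κ-1$. The pair $P_{t,θ},P'_{t,θ}$ has condition number $(κ+t)/(1+t)≤3/2$, and its log-likelihood ratio is $h$ plus a constant. Since $ω(3/2)<1/3$, applying (14) to this pair gives $K(t,θ)≤\frac98\mathrm{Var}_{P_{t,θ}}(h)$. By the law of total variance,
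$$k(0)≤2κ\cdot\tfrac98\,𝔼\,\mathrm{Var}_{P_{t,θ_t}}(h)≤\tfrac{9κ}4\mathrm{Var}_P(h).$$

*Step 4: proof of (7).* For $s∈[0,1]$, let $P_s∝e^{-sh}P$. Put $V(s)=\mathrm{Var}_{P_s}(h)$ and $G(s)=D_{KL}(P_s‖P')$. Taylor's formula for $s↦\log𝔼_Pe^{-sh}$ gives
$$G(s)=\int_s^1(1-y)V(y)\,dy,\qquad D_{KL}(P'‖P)=\int_0^1yV(y)\,dy=\int_0^1\frac{G(s)}{(1-s)^2}\,ds.$$
The potential of $P_s$ lies in $𝒦(1,κ)$, so (6) gives $(1-s)^2V(s)≤4κG(s)$. Equivalently, $G'(s)≥-4κG(s)/(1-s)$. Thus $G(s)≥(1-s)^{4κ}G(0)$, and $D_{KL}(P'‖P)≥G(0)/(4κ-1)$. ∎

### Proof of Theorem 2

Fix $φ,ψ∈𝒦$ and $h=ψ-φ$. Define
$$A(h)=𝔼[h(Z)-h(X_1)],\qquad V(h)=σ^{-2}\,𝔼\,\mathrm{Var}(h(X_1)|X_0),$$
so that $𝕃(ψ,φ)=A(h)+\frac{9κ}4V(h)$. We have $σ^2\log(dQ^φ/dQ^ψ)=h(x_1)+ψ^σ(x_0)-φ^σ(x_0)$. Hence (3) gives
$$ℰ(ψ)-ℰ(φ)=A(h)+σ^2D_{KL}(Q^φ‖Q^ψ).$$

Given $X_0$, both conditional laws have potentials in $𝒦(α/σ^2,κ)$. Their log-likelihood ratio is $h/σ^2$ plus a constant. Applying (6) and averaging over $X_0$,
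$$A(h)+\frac1{4κ}V(h)\ ≤\ ℰ(ψ)-ℰ(φ)\ ≤\ 𝕃(ψ,φ).\tag{15}$$

Now let $φ=φ^{(i-1)}$, $\bar h=\barψ-φ$ and $λ=1/(9κ^2)$. By convexity, $φ+λ\bar h∈𝒦$. Using the right inequality in (15), then the definition of $φ^{(i)}$, then the left inequality,
$$ℰ(φ^{(i)})-ℰ(φ)≤𝕃(φ+λ\bar h,φ)+ζ=λ\Big(A(\bar h)+\frac{V(\bar h)}{4κ}\Big)+ζ≤λ\big(ℰ(\barψ)-ℰ(φ)\big)+ζ.$$
That is,
$$ℰ(φ^{(i)})-ℰ(\barψ)≤(1-λ)\big(ℰ(φ^{(i-1)})-ℰ(\barψ)\big)+ζ.$$
Iterating proves the claim. ∎

### Proof of Theorem 3

*The flow.* By (4), $𝒲_2(ρ,γ)≤𝒲_2(Q^φ,S)≤w$. Let $X∼ρ$ and $Z∼γ$ be independent, and set
$$Y_t=e^{-t}X+b_tZ,\qquad b_t=\sqrt{1-e^{-2t}}.$$
Denote the law of $Y_t$ by $ρ_t$. Up to a rescaling and a time change, the rectified flow has velocity
$$g_t(y)=𝔼[\dot Y_t\,|\,Y_t=y]=-∇\log(ρ_t/γ)(y).$$
Let $J(t)=𝔼‖g_t(Y_t)‖^2$. Jensen's inequality gives
$$\sqrt{J(t)}≤\sqrt d+w+\dot b_t\sqrt d.\tag{16}$$

For a second bound, put $H(t)=D_{KL}(ρ_t‖γ)$. Couple ρ and γ optimally. Joint convexity of the KL divergence then gives $H(t)≤w^2/(2(e^{2t}-1))$.

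Along the Ornstein-Uhlenbeck semigroup, $H'=-J$ and $e^{2t}J(t)$ is non-increasing (Bakry et al., 2014). Hence $H(t/2)≥J(t)(e^t-1)/2$, so that
$$\sqrt{J(t)}≤w/(e^t-1).\tag{17}$$
Use (16) up to $t_0=w^2/(d+w^2)$, and (17) afterwards:
$$\int_0^∞\sqrt{J(t)}\,dt≤t_0(\sqrt d+w)+\sqrt{2t_0d}+w\log(1+1/t_0)≤wℓ.$$

The field $g$ is smooth for $t>0$. Therefore the equation $\dotξ_t=g_t(ξ_t)$, with $ξ_1∼ρ_1$, almost surely has a solution on $(0,∞)$, and $ξ_t∼ρ_t$ (Ambrosio et al., 2008, Proposition 8.1.8). By the last display, the $L^2$ limits $ξ_0∼ρ$ and $ξ_∞∼γ$ exist.

Given $(X_0,X_1)∼Q^φ$, draw $\hat X_1$ from the law of $ξ_∞$ given $ξ_0=X_1$. Then
$$𝔼‖\hat X_1-X_1‖^2≤w^2ℓ^2.\tag{18}$$
The triangle inequality gives (i).

*The coupling.* Let $S_x$ and $Q_x$ be the laws of $X_0$ given $X_1=x$, under $S$ and $Q^φ$ respectively. Here $∇^2u=∇^2φ^*-σ^2I⪯καI$. By (1) and the Donsker-Varadhan inequality,
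$$𝔼_{Q_x}\log\frac{dS_x}{dS_{\hat x}}≤D_{KL}(Q_x‖S_x)+\frac{u(2x-\hat x)-2u(x)+u(\hat x)}{σ^2}.$$
Hence
$$D_{KL}(Q_x‖S_{\hat x})≤2D_{KL}(Q_x‖S_x)+κα‖x-\hat x‖^2/σ^2.$$

The variables $X_0$ and $\hat X_1$ are conditionally independent given $X_1$, and $\hat X_1∼ϒ$. By convexity, $D_{KL}(C^φ‖S)≤𝔼D_{KL}(Q_{X_1}‖S_{\hat X_1})$. Use (18), and then (7) conditionally on $X_0$:
$$σ^2D_{KL}(C^φ‖S)≤2σ^2D_{KL}(Q^φ‖S)+καw^2ℓ^2≤8κℰ(φ)+καw^2ℓ^2≤καw^2(4+ℓ^2).$$
Since $ℓ≥3$, the second inequality in (ii) follows.

*The diffusion.* Let $Π$ be the bridge mixture over $C^φ$, so that $D_{KL}(Π‖S^*)=D_{KL}(C^φ‖S)<∞$. Its drift $β_t$ in its own filtration satisfies $2σ^2D_{KL}(Π‖R)=𝔼\int_0^1‖β_t‖^2dt$ (Föllmer, 1985).

The drift of $M^φ$ is $μ_M(X_t,t)=𝔼_Π[β_t|X_t]$, and $2σ^2D_{KL}(M^φ‖R)≤𝔼\int_0^1‖μ_M‖^2dt$ (Lehec, 2013, Proposition 1). Equality of the time marginals and Jensen's inequality give $D_{KL}(M^φ‖R)≤D_{KL}(Π‖R)$. Applying (2) to both laws completes the proof. ∎

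### Proof of Proposition 4

We recall the argument of Chewi and Pooladian. The functions $u,v$ in (1) are log-Laplace transforms that are finite almost everywhere. They are therefore finite, smooth and convex on $ℝ^d$, with
$$σ^2∇^2u=\mathrm{Cov}_S(X_0|X_1),\qquad σ^2∇^2v=\mathrm{Cov}_S(X_1|X_0).$$

For (i), let $A≥σ^2a_1$ be the infimum of the eigenvalues of $∇^2φ^*$. The Poincaré inequality gives $∇^2v⪯I/A$. The Cramér-Rao inequality then gives $∇^2u⪰(1/A+σ^2b_0)^{-1}I$. Thus $A≥σ^2a_1+(1/A+σ^2b_0)^{-1}$, which means $A≥f(a_1,b_0)$.

For (ii), the supremum $B$ of the eigenvalues is at most $σ^2b_1+1/(σ^2a_0)<∞$. Exchanging the roles of the two inequalities gives $B≤σ^2b_1+(1/B+σ^2a_0)^{-1}$, which means $B≤f(b_1,a_0)$. ∎

### Proof of Theorem 5

Dividing $X_0$, $σ^2$ and $φ^*$ by η reduces the claim to $η=1$. Write $Y=X_0$ and $X=X_1$, with joint law $S$. Put
$$ε=σ^2,\qquad r=1/α,\qquad s=1-r^2.$$
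Then $s=rε$. We denote the conditional densities by $S(y|x)$ and $S(x|y)$.

Let $𝒵$ be the convex hull of the $z_j$. For $Γ=e^{-U_0}$ we have $∇U_0(y)=y-z(y)$, where $z(y)∈𝒵$ is the posterior mean of the mixture center. Also $(1-Δ^2)I⪯∇^2U_0⪯I$.

Proposition 4(i) gives the lower bound $∇^2φ^*⪰αI$, and hence $\mathrm{Cov}(X|Y)⪯sI$. Therefore
$$-∇_y^2\log S(y|x)=ε^{-2}\mathrm{Cov}(X|Y=y)+∇^2U_0(y)⪯I/s.\tag{19}$$
It remains to bound $∇^2φ^*=εI+ε^{-1}\mathrm{Cov}(Y|X)$ from above.

*Step 1: the conditional score.* Differentiating (1) gives
$$s∇_y\log S(y|x)=rx-y+q(y),\qquad q(y):=r^2y-r𝔼[X|Y=y]+s\,z(y),\tag{20}$$
$$s∇_x\log S(x|y)=ry-x-r\,p(x),\qquad p(x):=𝔼[Y|X=x]-rx.$$
Both scores are integrable under their conditional laws. The first grows at most linearly, and the second is the score of a log-concave density. Their means therefore vanish:
$$p(X)=𝔼[q(Y)|X],\qquad 𝔼[X|Y]=rY-r𝔼[p(X)|Y].$$
It follows that $q=sz+r^2Tq$, where $Tg=𝔼[𝔼[g(Y)|X]\,|\,Y=\cdot\,]$.

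The Markov operator $T$ is a contraction of $L^1(Γ)$, and $q∈L^1(Γ)$. Thus
$$q=(1-r^2)\sum_{k≥0}r^{2k}T^kz.$$
This is an average of points of $𝒵$. By continuity, $q(y)∈𝒵$ for every $y$.

*Step 2: a lower bound on $\mathrm{Cov}(X|Y)$.* By (19), $\log S(\cdot|x)$ lies above its tangent paraboloid of curvature $-1/s$ at $y$. Exponentiate this bound and integrate it over $ℝ^d$. With (20), we get
$$S(y|x)≤(2πs)^{-d/2}\exp\{-‖y-q(y)-rx‖^2/(2s)\}.$$
Multiply by $γ(x)/Γ(y)$, and use the reversibility of the kernel $𝒩_d(rx,sI)$ with respect to γ:
$$S(x|y)≤\frac{γ(y-q(y))}{Γ(y)}\ 𝒩_d\big(x;\,r(y-q(y)),\,sI\big).$$

For a convex combination $q=\sum_jπ_jz_j$,
$$‖y-q‖^2=\sum_jπ_j‖y-z_j‖^2-\sum_jπ_j‖z_j-q‖^2≥\min_j‖y-z_j‖^2-Δ^2.$$
The prefactor above is therefore at most $A=Ne^{Δ^2/2}$. Every one-dimensional marginal of $S(\cdot|y)$ then has density at most $A/\sqrt{2πs}$. A density bounded by $c$ has variance at least $1/(12c^2)$, so
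$$\mathrm{Cov}(X|Y)⪰\frac{s}{2A^2}I.\tag{21}$$

*Step 3: small ε.* Suppose that $εΔ^2≤r/(4A^2)$. By (21) and the identity in (19),
$$-∇^2_y\log S(y|x)⪰\Big(\frac r{2A^2ε}-Δ^2\Big)I⪰\frac r{4A^2ε}I.$$
Hence $ε^{-1}\mathrm{Cov}(Y|X)⪯4A^2αI$.

*Step 4: the remaining ε.* For a unit vector $e$, let $ξ=⟨e,Y-𝔼[Y|X]⟩$ and $V=𝔼[ξ^2|X=x]$. Integrating by parts against (20), and using $q∈𝒵$,
$$V=s+𝔼[ξ⟨e,q(Y)⟩\,|\,X=x]≤s+Δ\sqrt V.$$
Thus $V≤2s+Δ^2$. If $εΔ^2>r/(4A^2)$, then $V/ε≤2r+4A^2Δ^4α$.

Since $ε≤α$ and $r≤α$, both cases give
$$∇^2φ^*⪯\big(3+4A^2\max(1,Δ^4)\big)αI⪯7N^2e^{2Δ^2}αI.\qquad∎$$

### Proof of Corollary 6

In both cases $φ^*∈𝒦(α,κ)$, by Theorem 5 or by Proposition 4. The logarithmic Sobolev inequality, applied conditionally on $X_0$, gives
$$ℰ(φ^{(0)})≤\frac1{2α}𝔼_γ‖∇u(X)-(α-σ^2)X‖^2.$$
We bound the right-hand side with four observations:

- $∇u=𝔼_S[X_0|X_1=\cdot\,]$ has second moment at most $m_2$;
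- $𝔼_γ⟨∇u(X),X⟩≥0$, by convexity of $u$;
- $0≤α-σ^2≤η$;
- $m_2≥η^2d$, by the Cramér-Rao inequality.

Together they give
$$ℰ(φ^{(0)})≤m_2/α.\tag{22}$$

By Theorem 2, we may take $w^2=2m_2e^{-t}/α^2$ in Theorem 3. For $σ^2≤η$ we have $η≤α≤1.62η$. Hence $d/w^2≤2e^t$ and $ℓ≤5+t$. Theorem 3(ii) gives the claim. ∎

### Proof of Proposition 7

We have $κ≥2$ and $∇^2U_0⪯η^{-2}I$. Thus $∇^2φ^*⪰αI$ by Proposition 4(i), and (22) still holds.

Put $L=κα/2≥α$ and $b^2=σ^2/L≤1$. Define $\barψ$ by
$$e^{-\barψ/σ^2}=e^{-φ^*/σ^2}*𝒩_d(0,b^2I).$$
Its Hessian is $LI-(L^2/σ^2)Σ$, where Σ is the covariance of an $(α+L)/σ^2$-strongly log-concave law. The Hessian therefore lies between $\frac{αL}{α+L}I$ and $LI$, so $\barψ∈𝒦(α/2,κ)$.

Taking Laplace transforms gives
$$\barψ^σ(x_0)=(φ^*)^σ(x_0)+‖x_0‖^2/(2L).$$
Let $c=\sqrt{1-b^2}$ and $Z∼γ$. The Gibbs variational principle gives
$$\barψ(x)≤𝔼\,φ^*(cx+bZ)+L(1-c)^2‖x‖^2/2.$$
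Integrate this against γ, and use $1-c≤b^2$. By (3) and $ℰ(φ^*)=0$,
$$ℰ(\barψ)≤\frac{m_2+σ^4d}{2L}=\frac{m_2+σ^4d}{κα}.$$

Theorem 2 and (22) now give
$$ℰ(φ^{(n)})≤\frac{m_2+σ^4d}{α}\Big(\frac1κ+\frac1n\Big).$$
Since $α≥η$ and $1/κ=3\sqrt{(\log n)/n}$, the claim follows. ∎
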